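# THE BEST QUASI-UNIFORM MESHES FOR ONE POINT CONSTRAINT ON THE POISSON EQUATION: LINEAR FINITE ELEMENTS OF ARBITRARILY HIGH ORDER

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Poisson equation on a convex polygon is considered. For one prescribed interior point and any $s>0$, there are quasi-uniform meshes, independent of the right-hand side, on which the piecewise linear Galerkin solution has the error $O(h^{2+s}|\log h|)$ at that point for all right-hand sides of class $C^s$. No quasi-uniform meshes do better. Under standard stability conditions, the same sharp order holds for finite-dimensional controls of this equation, if only one point constraint is active and the objective does not depend on the state. For semilinear equations with the Laplacian and several point constraints, problem-dependent meshes give the optimal control exactly, provided that strongly active constraints determine it and the state is smooth with nonzero Hessian at the active points. With a tracking objective, it can happen that no quasi-uniform meshes beat the order $h^2$.

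## 1. Introduction

In this paper, we ask how accurate linear finite elements can be for an elliptic control problem with finitely many controls and point constraints, if the mesh is chosen well. Merino, Tröltzsch and Vexler [14] proved the order $h^2|\log h|$ for locally optimal controls on all quasi-uniform meshes. A control vector needs no interpolation, so this order is inherited from the error of the state at the constraint points.

On unfavourable meshes the logarithm in pointwise estimates is necessary, see Haverkamp [9], Blum, Lin and Rannacher [4], Andreev [1] and Kopteva [10]. Less is known about favourable meshes. In two dimensions, the highest order we know of for the unmodified Galerkin solution is $h^4$. It holds for smooth solutions at the nodes of uniform equilateral meshes [12, 4], which exist only on special polygons. Other results of high order use extrapolation [4] or average several schemes [8].

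We show that, for the Poisson equation and one point $x_0$, there is no highest order. On every convex polygon and for every $k$, there are quasi-uniform meshes on which the discrete solution is *exact* at $x_0$ for all right-hand sides that are piecewise polynomials of degree $k$ on a mesh of comparable size. This gives the order $h^{2+s}|\log h|$ for data in $C^s$, $0<s\le k+1$, without compatibility conditions at the corners. A matching lower bound holds on all quasi-uniform meshes.

The construction uses flat triangles, which are normally avoided [2]. A flat triangle in the direction $\tau$ contributes approximately a positive multiple of $\partial_\tau^2y\,\partial_\tau^2G$ to the error, where $G$ is the Green's function. We show that these contributions can force either sign of the error, and Brouwer's theorem then produces a mesh with error zero. The topological step is modelled on the construction of spherical designs by Bondarenko, Radchenko and Viazovska [5].

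These are existence results. All integrals are evaluated exactly. The constants, including the smallest angle, depend on $k$ and are not estimated. Whether a single mesh can serve several points independently of the data is left open.

Section 2 fixes the control problem. Section 3 contains the main results, Section 4 gives two examples that limit their extension, and the meshes are constructed in Section 5.

## 2. Optimal control problem and main assumptions

Let $\Omega\subset\mathbb R^2$ be a bounded convex polygon, $U_{ad}\subset\mathbb R^m$ a compact box and $x_1,\dots,x_\ell\in\Omega$. We consider

$$\text{(OCP)}\qquad \min_{u\in U_{ad}}\int_\Omega L(x,y_u,u)\,dx\quad\text{subject to}\quad g_i(y_u(x_i))\begin{cases}=0,& i\le \ell_0,\\ \le0,& \ell_0<i\le\ell,\end{cases}$$

where $y_u\in H_0^1(\Omega)$ solves $-\Delta y+d(x,y,u)=0$. This is the problem of [14] with the Laplacian as principal part.

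**(A.1)** The data satisfy the assumptions of [14, Section 2]. That is, $L$, $d$ and $g_i$ are of class $C^{2,1}$ on bounded sets of $(y,u)$, uniformly in $x$, they are Hölder continuous in $x$, and $\partial_yd\ge0$.

**(A.2)** The vector $\bar u$ is a local solution with state $\bar y$ and multiplier $\bar\nu$. The gradients of the active state and box constraints are linearly independent. The Hessian of the Lagrangian is positive definite on the common null space of the gradients of the equality constraints and of the inequalities with positive multiplier.

**Notation.** We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the $L^2$ inner product and norm, $\|\cdot\|_R$ for the norm of $L^2(R)$, and $a(y,v)=(\nabla y,\nabla v)$. The Hölder spaces are denoted by $C^s(\bar\Omega)$, with the usual meaning for integer $s$.

## 3. The discretized optimal control problem

### 3.1. Finite element scheme and known estimates

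A sequence of conforming triangulations $\mathcal T_h$ with maximal diameters $h\to0$ is *quasi-uniform* if the following holds.

**(A.3)** There is $\sigma>0$ such that every $T\in\mathcal T_h$ contains a disc $B(x_T,\sigma h)$.

Let $Y_h\subset H^1_0(\Omega)$ be the space of continuous piecewise linear functions. The discrete state $y_{h,u}\in Y_h$ satisfies $a(y_{h,u},v)+(d(\cdot,y_{h,u},u),v)=0$ for all $v\in Y_h$. Replacing $y_u$ by $y_{h,u}$ in (OCP) defines (OCP$_h$).

**Theorem 1** ([14, Theorems 1, 3, 4 and 8]). *Assume (A.1)–(A.3). With constants that depend on the meshes only through $\sigma$,*

$$\|y_u-y_{h,u}\|+h\|y_u-y_{h,u}\|_{L^\infty}\le Ch^2,\qquad |(y_u-y_{h,u})(x_i)|\le Ch^2|\log h|.\tag{3.1}$$

*Let the objective and the constraints, as functions of $u$, be approximated by $C^{2,1}$ functions with error $\alpha(h)\to0$ in $C^2(U_{ad})$. For small $h$, the approximate problem has exactly one local solution $\bar u_h$ in a fixed ball around $\bar u$, and $|\bar u-\bar u_h|+|\bar\nu-\bar\nu_h|\le C\alpha(h)$. For (OCP$_h$), this applies with $\alpha(h)=Ch^2|\log h|$.*

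### 3.2. The best order at a point

Fix $x_0\in\Omega$. Let $G$ be the Green's function of $-\Delta$ with pole $x_0$, and define $G_h\in Y_h$ by $a(G_h,v)=v(x_0)$ for all $v\in Y_h$. The solution $y\in H_0^1(\Omega)$ of $-\Delta y=f$ and its Galerkin approximation $y_h$ satisfy

$$y(x_0)-y_h(x_0)=(f,G-G_h).\tag{3.2}$$

Our central result is the following. It is proved in Section 5.

**Theorem 2.** *For every integer $k\ge0$ there is a quasi-uniform sequence $\mathcal T_h$, depending only on $\Omega$, $x_0$ and $k$, with these properties. Its mesh sizes satisfy $c/j\le h_j\le C/j$. Each $\mathcal T_h$ refines a triangulation $\mathcal M_h$ of mesh size at most $Ch$, and*

$$\int_K(G-G_h)\,q\,dx=0\qquad\text{for all }K\in\mathcal M_h\text{ and all polynomials }q\text{ of degree}\le k.$$

*Moreover, $\|G-G_h\|_{L^1(\Omega)}\le Ch^2|\log h|$.*

**Theorem 3.** *Let $s>0$.*

*(i) If $s\le k+1$, then on the meshes of Theorem 2*

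$$|y(x_0)-y_h(x_0)|\le Ch^{2+s}|\log h|\,\|f\|_{C^s(\bar\Omega)}\qquad\text{for all }f\in C^s(\bar\Omega).$$

*(ii) For every quasi-uniform sequence and each small $h$, there is $f\in C_c^\infty(\Omega)$ with $\|f\|_{C^s}\le1$, $y_h=0$ and $y(x_0)\ge ch^{2+s}|\log h|$.*

*Proof.* (i) In (3.2), subtract from $f$ a Taylor polynomial of degree $\lceil s\rceil-1$ on each $K\in\mathcal M_h$. The remainder is bounded by $Ch^s\|f\|_{C^s}$, and the $L^1$ estimate applies.

(ii) Let $x_0=0$ and $\tau_T=x_T/|x_T|$. The function $G+\frac1{2\pi}\log|x|$ is smooth near $0$. Hence there is $r_0>0$ such that $\partial^2_{\tau_T}G\ge c|x_T|^{-2}$ on $B(x_T,\sigma h)$ whenever $10h\le|x_T|\le r_0$. Take a nonzero $\phi\in C_c^\infty(B(0,1))$ with $\phi\ge0$, and sum over these triangles:

$$f=c\,h^{s+2}\sum_T\partial_{\tau_T}^2\Big[\phi\Big(\frac{x-x_T}{\sigma h}\Big)\Big].$$

The supports are disjoint, so $\|f\|_{C^s}\le1$ for small $c$. Two integrations by parts show that $(f,v)=0$ for all $v\in Y_h$ and that

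$$(f,G)\ge ch^{s+4}\sum_T|x_T|^{-2}\ge ch^{s+2}|\log h|.\qquad\square$$

### 3.3. Application to the optimal control problem

**Theorem 4.** *Assume (A.1) and (A.2). Let $L$ be independent of $y$, and let $d(x,y,u)=-f(x,u)$, where $u\mapsto f(\cdot,u)\in C^s(\bar\Omega)$ is of class $C^{2,1}$ and $s>0$. Suppose that only one state constraint is active at $\bar u$, and let $x_0$ be its point. On the meshes of Theorem 2 with $k+1\ge s$, it holds for small $h$ that*

$$|\bar u-\bar u_h|+|\bar\nu-\bar\nu_h|\le Ch^{2+s}|\log h|.$$

*Conversely, for every quasi-uniform sequence and every positive $\alpha(h)=o(h^{2+s}|\log h|)$, there is a problem of this kind with $|\bar u-\bar u_h|\neq O(\alpha(h))$.*

*Proof.* By (3.1), the inactive constraints can be dropped near $\bar u$. The objective is not changed by the discretization. Theorem 3(i), applied to $f$ and its first two derivatives in $u$, shows that the remaining constraint is approximated in $C^2$ with the order $h^{2+s}|\log h|$. Theorem 1 gives the estimate.

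For the converse, take $U_{ad}=[-2,2]$, $L=u^2$, $f=u-f_0(x)$ with $|f_0|\le1$, and the constraint $y(x_0)=0$. Then (A.2) holds, and for small $h$

$$\bar u-\bar u_h=\frac{(f_0,G)}{(1,G)}-\frac{(f_0,G_h)}{(1,G_h)}.$$

By Theorem 3(ii), this linear functional of $f_0\in C^s(\bar\Omega)$ has norm at least $ch^{2+s}|\log h|$. The uniform boundedness principle provides the required $f_0$. $\square$

**Remark 1.** The same proof covers several active constraints, if each is evaluated on its own mesh. This takes one linear solve per constraint, namely the one for $G_h$.

If the mesh may depend on the problem, the construction also handles semilinear equations and several points on one mesh. The proof is given in Section 5.5.

**Theorem 5.** *Assume (A.1) and (A.2). Suppose that exactly $m$ constraints, including box constraints, are active at $\bar u$, and that all active inequalities have positive multipliers. At each point $x_i$ with an active constraint, let $\bar y$ be of class $C^4$ near $x_i$ and $D^2\bar y(x_i)\ne0$. Then there is a quasi-uniform sequence on which $\bar u_h=\bar u$ for all small $h$.*

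## 4. Examples

Both examples concern an arbitrary quasi-uniform sequence. If $\phi\in C^2(\Omega)$ is not affine, then for small $h$

$$\|\nabla(\phi-v)\|^2\ge ch^2\qquad\forall v\in Y_h.\tag{4.1}$$

Indeed, some $\partial_\tau^2\phi$ stays away from zero on an open set, while $\partial_\tau v$ is constant on each disc $B(x_T,\sigma h)$.

**Example 1 (tracking objective).** Let $\Omega=(0,\pi)^2$, $\phi_1(\xi)=\sin2\xi_1\sin \xi_2$, $\phi_2(\xi)=\sin \xi_1\sin \xi_2$ and $x_0=(\pi/2,\pi/4)$. Consider

$$\min_{u\in[-2,2]^2}\tfrac12\|y-\phi_1\|^2,\qquad-\Delta y=5u_1\phi_1+2u_2\phi_2,\qquad y(x_0)=0.$$

The solution $\bar u=(1,0)$ satisfies (A.2), and $D^2\bar y(x_0)\neq0$. Let $\phi_{i,h}$ be the Ritz projections. The feasible discrete states are $u_1z_h$, where

$$z_h=\phi_{1,h}-r_h\phi_{2,h},\qquad r_h=\phi_{1,h}(x_0)/\phi_{2,h}(x_0)=O(h^2|\log h|).$$

Since $(\phi_1,\phi_2)=0$, we obtain

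$$\begin{aligned}\|z_h\|^2(\bar u_{h,1}-1)&=(\phi_1-\phi_{1,h},\phi_1)+r_h(\phi_{2,h},\phi_1)-\|\phi_1-z_h\|^2\\&=\tfrac15\|\nabla(\phi_1-\phi_{1,h})\|^2+O(h^4|\log h|^2).\end{aligned}$$

By (4.1), $|\bar u-\bar u_h|\ge ch^2$ on every quasi-uniform sequence. Hence neither the assumption on $L$ in Theorem 4 nor the number of active constraints in Theorem 5 can simply be dropped.

**Example 2 (the mesh must depend on the operator).** Let $\kappa\in C_c^\infty(\Omega\setminus\{x_0\})$ be nonnegative and nonzero. Let $G^\kappa$ be the Green's function of $-\Delta+\kappa$ with pole $x_0$. Then $\phi=G-G^\kappa$ solves two equations with smooth data:

$$-\Delta\phi=\kappa G^\kappa,\qquad-\Delta\phi+\kappa\phi=\kappa G.$$

Denote their Galerkin solutions by $\phi_h$ and $\tilde\phi_h$. The difference $\tilde\phi_h-\phi_h$ is the Galerkin solution for $-\Delta+\kappa$ with right-hand side $\kappa(\phi-\phi_h)$. Its uniform error is at most $Ch\|\phi-\phi_h\|$. Therefore

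$$(\tilde\phi_h-\phi_h)(x_0)=(\kappa G^\kappa,\phi-\phi_h)+O(h^3)=\|\nabla(\phi-\phi_h)\|^2+O(h^3)\ge ch^2.$$

No quasi-uniform sequence gives the error $o(h^2)$ at $x_0$ for both equations.

## 5. Construction of the meshes

### 5.1. A family of meshes with flat triangles

Nodal interpolation is denoted by $I$. The *$N$-fold subdivision* of a triangle is its partition into $N^2$ congruent triangles by parallels to the sides. Formulas like (5.1) are used in mesh optimization [3], and the cancellation in (5.2) goes back to [15].

**Lemma 1.** *Let $T$ have the edge vectors $l_1,l_2,l_3$, with indices modulo 3. Let $q,q'$ be quadratic polynomials with Hessians $P,P'$. On the $N$-fold subdivision of $T$,*

$$\int_T\nabla(q-Iq)\cdot\nabla(q'-Iq')=\frac1{48N^2|T|}\sum_{i=1}^3|l_i|^2(l_{i+1}^\top Pl_{i+2})(l_{i+1}^\top P'l_{i+2}).\tag{5.1}$$

*For continuous piecewise linear $v$, and with $C$ depending only on the smallest angle of $T$,*

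$$\Big|\int_T\nabla(q-Iq)\cdot\nabla v\Big|\le CN^{-1/2}\|\nabla(q-Iq)\|_T\|\nabla v\|_T.\tag{5.2}$$

*Proof.* By scaling, it suffices to prove (5.1) for $N=1$. The edge midpoint rule is exact for the integrand. Let the vertices be $0,p,p'$. At $x_*=(p+p')/2$, the tangential derivative of $q-Iq$ vanishes, and $x_*\cdot\nabla(q-Iq)=\frac12p^\top Pp'$. The normal derivative at $x_*$ is therefore $|p-p'|\,p^\top Pp'/(4|T|)$. This gives (5.1).

The mean of $\nabla(q-Iq)$ is one vector $g$ on all upright subtriangles and $-g$ on all inverted ones. Decompose $g$ along $l_1$ and $l_2$. Two subtriangles that share an edge parallel to $l_i$ have the same value of $l_i\cdot\nabla v$, so their contributions to this component cancel. Only $N$ triangles of total area $|T|/N$ remain, and (5.2) follows. $\square$

**The initial mesh.** After a similarity transformation, $x_0=0$ is the centroid of a closed triangle $K_0\subset\Omega$ with two axis-parallel sides of length one. Complete $K_0$ to a triangulation $\mathcal M^0$ of $\Omega$.

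**The patterns.** To *insert* an interior point in a triangle means to join it to the three vertices. Split each $T\in\mathcal M^0$ into triangles $T^1,\dots,T^5$ by two successive insertions. Choose unit vectors $\tau_1,\dots,\tau_5$ at successive angles $\pi/5$, none of them parallel to an edge of any $T^j$. For symmetric matrices, put $P[j]=\tau_j^\top P\tau_j$. Then

$$\sum_jP[j]P'[j]=\tfrac54\,P:P'\quad\text{if }\operatorname{tr}P'=0,\qquad\sum_j\big|P[j]P'[j]\big|\ge c|P||P'|.\tag{5.3}$$

The identity follows by summing fifth roots of unity. The inequality holds because a nonzero quadratic form vanishes in at most two of the five directions.

Each $T^j$ has a vertex $p$ and an interior point $p'$ with $p'-p$ parallel to $\tau_j$. Insert $p'$. Let $x_*$ be the midpoint of $pp'$, and let $x_c$ be the centroid of one triangle adjacent to this edge. For $t_j\ge0$, insert

$$p''=x_*+\frac{x_c-x_*}{1+\lambda t_j}.$$

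The area of $pp'p''$ is proportional to $(1+\lambda t_j)^{-1}$. For $N=1$, its contribution (5.1) is therefore $c(1+\lambda t_j)P[j]P'[j]+O(|P||P'|)$. We choose $\lambda=\lambda(T,j)$ such that $c\lambda=|T|$.

This defines a pattern of 25 triangles in $T$, with no new node on $\partial T$. The 20 triangles other than the five of type $pp'p''$ stay uniformly nondegenerate. The sum of (5.1) over the pattern is thus

$$N^{-2}|T|\Big(\sum_jt_jP[j]P'[j]+O(|P||P'|)\Big),\qquad\text{uniformly in }t\in[0,\infty)^5.\tag{5.4}$$

**The meshes.** Let $n$ and $1/\rho$ be integers congruent to 1 modulo 3. Let $N$ be a large multiple of $3/\rho$, put $\varepsilon=N^{-2}$, and let $\Lambda>0$. We work on the dilated domain $n\Omega$ and proceed in three steps.

1. Let $\mathcal M$ be the $n$-fold subdivision of $n\mathcal M^0$. Its triangles $K$, with centroids $x_K$, are translates or point reflections of those of $\mathcal M^0$. One of them is $K_0$.
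2. The triangles $Z$ of the $N$-fold subdivision of $\mathcal M$ are called *cells*. The triangle $B=\rho K_0$ is a union of cells, which we leave undivided. Every other cell receives a scaled, possibly point-reflected, copy of its pattern, with its own parameter $t_Z\in[0,\Lambda]^5$.
3. The $N$-fold subdivision of the result is the mesh $\mathcal T(t)$.

This mesh is conforming. Its connectivity does not depend on $t$, and its nodes depend continuously on $t$. In $B$ it is uniform, with nodes in $\varepsilon\mathbb Z^2$. We write $Y_h$ for its finite element space.

From now on, $c$ and $C$ are independent of $n,N,t$ and $\Lambda$, while $C_\Lambda$ may depend on $\Lambda$. A term $o(1)$ tends to zero as $N\to\infty$ for fixed $\rho$ and $\Lambda$, uniformly in $n$, $t$ and $K$. The elements of $\mathcal T(t)$ have diameter at most $C\varepsilon$ and inradius at least $\varepsilon/C_\Lambda$.

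A bar over a Hessian denotes its cellwise mean. For a union $R$ of cells, put

$$\operatorname{osc}_Rv=\|D^2v-\overline{D^2v}\|_R,\qquad\Psi_R(y,v)=\sum_j\int_{R\setminus B}\big(D^2y[j]\,D^2v[j]\big)^+.$$

We omit the index of $\Psi$ if $R$ is the whole domain. Let $b_{Z,j}$ be the value of $\overline{D^2y}[j]\,\overline{D^2v}[j]$ on $Z$. We call $t$ *aligned* with $(y,v)$ if $t_{Z,j}b_{Z,j}=\Lambda b_{Z,j}^+$ for all $j$ and all cells outside $B$.

**Lemma 2.** *Let $y,v\in H^2(n\Omega)$.*

*(a) For all $\xi\in Y_h$,*

$$\Big|\int_R\nabla(v-Iv)\cdot\nabla\xi\Big|\le C_\Lambda\varepsilon\big(N^{-1/2}\|D^2v\|_R+\operatorname{osc}_Rv\big)\|\nabla\xi\|_R.$$

*(b) If $t$ is aligned with $(y,v)$, then*

$$\begin{aligned}\varepsilon^{-2}\int_R\nabla(y-Iy)\cdot\nabla(v-Iv)\ge{}&\Lambda\Psi_R(y,v)-C\|D^2y\|_R\|D^2v\|_R\\&-C_\Lambda\big(\|D^2v\|_R\operatorname{osc}_Ry+\|D^2y\|_R\operatorname{osc}_Rv\big).\end{aligned}$$

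*(c) If $y(t),v(t)\in H^2$ depend continuously on $t$, then some $t$ is aligned with $(y(t),v(t))$.*

*Proof.* On each cell $Z$, replace $v$ by a quadratic polynomial with Hessian $\overline{D^2v}$. This changes $\nabla(v-Iv)$ by at most $C_\Lambda\varepsilon\operatorname{osc}_Zv$ in $L^2(Z)$. Do the same for $y$. Then (a) follows from (5.2).

By (5.4) and scaling, the quadratic polynomials contribute

$$\varepsilon^2|Z|\sum_jt_{Z,j}b_{Z,j}+O(\varepsilon^2\|D^2y\|_Z\|D^2v\|_Z)$$

to the integral in (b). The constant is independent of $\Lambda$, and the sum is absent for $Z\subset B$. Since $r\mapsto r^+$ is Lipschitz continuous, (b) follows.

For (c), map $t$ to the projection of $t+b(t)$ onto the parameter cube. Brouwer's theorem gives a fixed point. There $t_{Z,j}=\Lambda$ if $b_{Z,j}>0$, and $t_{Z,j}=0$ if $b_{Z,j}<0$. $\square$

### 5.2. The singular part of the Green's function

Let $\Phi=-\frac1{2\pi}\log|x|$. Fix $\chi\in C_c^\infty(\operatorname{int}K_0)$ with $\chi=1$ near $0$, and put $S(x)=\chi(x/\rho)\Phi(x/\rho)$. Then $-\Delta S=\delta_0-\psi$ with $\psi\in C_c^\infty(\operatorname{int}B\setminus\{0\})$.

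In $B$, the stiffness matrix is the five-point stencil. We use the potential kernel $\mathfrak a$ of the simple random walk on $\mathbb Z^2\subset\mathbb C$. By [6] and [11, (4)], it satisfies

$$\tfrac14\sum_{|e|=1}\mathfrak a(z+e)-\mathfrak a(z)=\delta_{z,0},\qquad\mathfrak a(z)=\frac2\pi\log|z|+\text{const}-\frac{\operatorname{Re}z^4}{6\pi|z|^6}+O(|z|^{-4}).$$

Adding a constant to $-\frac14\mathfrak a(x/\varepsilon)$, we obtain a grid function $\Phi_\varepsilon$ that the stencil maps to $\delta_{x,0}$, with

$$\Phi_\varepsilon(x)=\Phi(x/\rho)+\varepsilon^2\Phi_2(x)+O(\varepsilon^4|x|^{-4})\qquad(x\neq0).$$

Here $\Phi_2$ is smooth away from $0$ and homogeneous of degree $-2$. Let $S_h\in Y_h$ have the nodal values $\chi(x/\rho)\Phi_\varepsilon(x)$.

**Lemma 3.** *For $v\in Y_h$ and $y\in C^4(B)$, with constants depending on $\rho$,*

$$\|S-S_h\|_{L^1}+\varepsilon^2\|S_h\|_{L^\infty}\le C\varepsilon^2|\log\varepsilon|,\tag{5.5}$$

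$$|a(S_h,v)+(\psi,v)-v(0)|\le C\varepsilon^2\|v\|_B,\tag{5.6}$$

$$|a(y-Iy,S_h)|+|(\psi,y-Iy)|\le C\varepsilon^2\|D^2y\|_{C^2(B)}.\tag{5.7}$$

*Proof.* We have $|S_h(x)|\le C(1+|\log(|x|+\varepsilon)|)$ everywhere, and $|S-S_h|\le C\varepsilon^2|x|^{-2}$ for $|x|\ge3\varepsilon$. This gives (5.5).

Let $\phi_z$ be the hat function of an interior node $z$ of $B$. It is even about $z$ and has integral $\varepsilon^2$. For $w\in C^4$, Taylor expansion gives

$$a(Iw,\phi_z)=-\varepsilon^2\Delta w(z)+O(\varepsilon^4),\qquad a(w,\phi_z)=-\varepsilon^2\Delta w(z)+O(\varepsilon^4),$$

with remainders controlled by $D^4w$ near $z$.

For $v=\phi_z$, the left side of (5.6) vanishes if $z$ lies in a fixed neighbourhood of $0$. At the other nodes it is $O(\varepsilon^4)$, by these formulas and the expansion of $\Phi_\varepsilon$. Summation over the nodes proves (5.6). The same formulas and $\varepsilon^2\sum_z|S_h(z)|\le C$ bound the first term of (5.7). The second is an ordinary interpolation error. $\square$

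### 5.3. A coercivity estimate

In this subsection and the next, $n$ is large and $G$ is the Green's function of $n\Omega$ with pole $0$. The function $W=G-S$ belongs to $H^2\cap H_0^1$, solves $-\Delta W=\psi$, and equals $G$ outside $B$. On $K_0$, the second and third derivatives of $G-\Phi$ are $O(n^{-2})$.

**Lemma 4.** *There are weights $w_K>0$, $K\in\mathcal M$, independent of $\rho$, with the following properties.*

*(a) $w_K\le C(1+|x_K-x_{K'}|)^Cw_{K'}$, $\ c\le w_{K_0}\le C$, and $\sum_Kw_K\le C\log n$.*

*(b) The area of $\{x\in K:|D^2G|<\delta w_K\}$ tends to zero with $\delta$, uniformly in $K$ and $n$.*

*(c) For fixed $\rho$, $\|D^2W\|_K\le Cw_K$ and $\operatorname{osc}_KW\le o(1)w_K$.*

*Proof.* Consider first the undilated domain. Up to a constant factor, $|D^2G|$ is the modulus of the holomorphic function $\partial_z^2G$. This function has a double pole at $0$ and extends across the open sides by reflection.

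At a corner $\zeta$ of angle $\omega<\pi$, we have $G=\operatorname{Im}F((z-\zeta)^{\pi/\omega})$ after a rotation, with $F$ holomorphic and nonconstant near $0$. Hence $|D^2G|\,|z-\zeta|^{2-j\pi/\omega}$ has a positive limit at $\zeta$ for some integer $j\ge1$. Altogether,

$$|D^2G(x)|=g(x)\prod_\zeta|x-\zeta|^{\beta_\zeta}.$$

Here $g$ is continuous and positive on $\bar\Omega$, the product runs over finitely many $\zeta\in\bar\Omega$, $\beta_0=-2$, and all other exponents exceed $-1$.

On $n\Omega$, put $w_K=n^{-2}\prod_\zeta(n^{-1}+|x_K/n-\zeta|)^{\beta_\zeta}$. The first two claims of (a) are immediate, and the third follows by comparison with an integral. On $K$, the quotient $|D^2G|/w_K$ is comparable to

$$\prod_\zeta\min(1,|x-n\zeta|)^{\beta_\zeta},$$

and at most one factor differs from 1. This proves (b).

For $K\ne K_0$, it also bounds the harmonic functions $D^2W/w_K$ in $L^p(K)$ for some $p>2$. By interior estimates, their translates to fixed triangles form a precompact set in $L^2$. On $K_0$, they are bounded in $C^1$. Cellwise means converge uniformly on precompact subsets of $L^2$, so (c) follows. $\square$

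Let $X$ be the space of all $y\in H^2\cap H_0^1(n\Omega)$ such that $\Delta y$ is a polynomial of degree at most $k$ on each $K\in\mathcal M$. Put

$$|y|_w=\sum_Kw_K\|D^2y\|_K.$$

We shall use the following identity for polygons [7, Section 4.3.1]:

$$\int D^2y:D^2v=\int\Delta y\,\Delta v\qquad\forall y,v\in H^2\cap H_0^1.\tag{5.8}$$

Interior estimates and $w_{K_0}\ge c$ give

$$\|D^2y\|_{C^2(\frac12K_0)}\le C\|D^2y\|_{K_0}\le C|y|_w\qquad\forall y\in X.\tag{5.9}$$

Let $\omega_K$ be the union of the triangles of $\mathcal M$ that touch $K$.

**Lemma 5.** *Consider all $n$, $K$ and $y\in X$ with $\|D^2y\|_{\omega_K}\le1$. The functions $D^2y|_K$, translated to fixed triangles, form a precompact set in $L^2$. In particular, $\operatorname{osc}_Ky\le o(1)\|D^2y\|_{\omega_K}$, uniformly in $y\in X$.*

*Proof.* Up to translation, there are only finitely many configurations of $K$, its neighbours and the set $\Sigma=\omega_K\cap\partial(n\Omega)$. Take a sequence $y_i$ with a fixed configuration.

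After subtracting affine functions that vanish on $\Sigma$, the sequence is bounded in $H^2(\omega_K)$. A subsequence converges in $H^1(\omega_K)$. The Laplacians lie in a finite-dimensional space, so we may assume that they converge in $L^2$.

Fix one domain $n\Omega$ in which the configuration occurs. Choose a smooth cutoff $\vartheta$ that equals 1 on $K$ and vanishes on all triangles outside $\omega_K$. Applying (5.8) to $\vartheta(y_i-y_j)$ gives

$$\|D^2(y_i-y_j)\|_K\le C\|\Delta(y_i-y_j)\|_{\omega_K}+C\|y_i-y_j\|_{H^1(\omega_K)}\to0.\qquad\square$$

**Lemma 6.** *There are $\rho\le1/4$ and $c_0>0$, independent of $n$, such that $\Psi(y,W)\ge c_0|y|_w$ for all $y\in X$.*

*Proof.* In this proof, the constants are independent of $\rho\le1/4$. Put $\mathcal I=\int_{n\Omega\setminus B}|D^2y||D^2G|$.

(i) We claim that for each $\delta>0$ there is $C_\delta$ with

$$\|D^2y\|_K\le\delta\|D^2y\|_{\omega_K}+\frac{C_\delta}{w_K}\int_{K\setminus\frac12K_0}|D^2y||D^2G|.$$

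Otherwise, Lemma 5 gives a sequence with $\|D^2y\|_{\omega_K}=1$ and $D^2y|_K\to P\neq0$ in $L^2$, along which the integral divided by $w_K$ tends to zero. We may assume that either all or none of these triangles are $K_0$. In the second case, Lemma 4(b) yields $P=0$. In the first, it yields $P=0$ on $K_0\setminus\frac12K_0$. Since $\Delta P$ is a polynomial, $P$ is analytic in the interior of $K_0$, and again $P=0$. This contradiction proves the claim.

Multiply by $w_K$ and sum over $K$. Neighbouring weights are comparable, so a small $\delta$ gives $|y|_w\le C\mathcal I$.

(ii) On $K_0$ we have $|D^2G|\ge c|x|^{-2}$. By (5.9) and (i),

$$|D^2y(0)|\,|\log\rho|\le C\int_{\frac12K_0\setminus B}\frac{|D^2y(x)|+|x|\,\mathcal I}{|x|^2}\,dx\le C\mathcal I.$$

Using (5.9) once more, we get $\|D^2y\|_{L^\infty(B)}\le C\mathcal I/|\log\rho|$.

(iii) In $B$ we have $|D^2W|\le C\rho^{-2}$, and $\Delta W=0$ outside $B$. Hence (5.8) gives

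$$\Big|\int_{n\Omega\setminus B}D^2y:D^2G\Big|=\Big|\int_B(\Delta y\,\Delta W-D^2y:D^2W)\Big|\le\frac{C\mathcal I}{|\log\rho|}.$$

Now $2r^+=|r|+r$ and (5.3) imply $2\Psi(y,W)\ge(c-C/|\log\rho|)\,\mathcal I$. Choose $\rho$ small and apply (i). $\square$

### 5.4. Proof of Theorem 2

Fix $\rho$ as in Lemma 6. Let $\Pi$ be the $L^2$ projection onto the piecewise polynomials of degree $k$ on $\mathcal M$. On the mesh $\mathcal T(t)$, put

$$f=-\Pi(G-G_h),\qquad\xi=G_h-IW-S_h.$$

We have to find $t$ with $f=0$. The next lemma controls $\xi$ up to a multiple of $f$. It uses the mechanism, familiar from [13], by which control of local means produces exponential decay.

**Lemma 7.** *There are numbers $z_K\ge0$ with $\sum_Kz_K^2\le C_\Lambda\|f\|^2$ and $\|\xi\|_{H^1(K)}\le o(1)\varepsilon w_K+z_K$.*

*Proof.* For $v\in Y_h$,

$$a(\xi,v)=a(W-IW,v)+v(0)-(\psi,v)-a(S_h,v).$$

Moreover, $\xi=(W-IW)+(S-S_h)-(G-G_h)$, and $G-G_h$ has the same mean on $K$ as $-f$. Lemmas 2(a), 3 and 4(c) and the Poincaré inequality therefore give

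$$|a(\xi,v)|\le\sum_Kr_K\|v\|_{H^1(K)},\qquad\|\xi\|_K\le C\|\nabla\xi\|_K+r_K,$$

where $r_K=o(1)\varepsilon w_K+C\|f\|_K$.

Fix $K'$ and $0<\gamma\le1$. Put $\mu(x)=e^{-\gamma|x-x_{K'}|}$ and $v=I(\mu\xi)$. On an element $T$ of $\mathcal T(t)$, let $\mu_T$ be any value of $\mu$. The inverse inequality gives

$$\|\nabla v-\mu_T\nabla\xi\|_T\le C_\Lambda\gamma\mu_T\|\xi\|_T.$$

On each $K$, the weight $\mu$ varies by a bounded factor. For $A=\sum_K\mu(x_K)\|\xi\|^2_{H^1(K)}$ and $A'=\sum_K\mu(x_K)r_K^2$, testing with $v$ thus yields

$$A\le C_\Lambda\big(\gamma A+\sqrt{AA'}+A'\big).$$

Choose $\gamma$ small, depending only on $\Lambda$. Then $\|\xi\|_{H^1(K')}^2\le A\le C_\Lambda A'$.

By Lemma 4(a), $\sum_K\mu(x_K)w_K^2\le C_\Lambda w_{K'}^2$. The assertion follows with $z_{K'}^2=C_\Lambda\sum_Ke^{-\gamma|x_K-x_{K'}|}\|f\|_K^2$. $\square$

*Proof of Theorem 2.* Let $y(t)\in X$ solve $-\Delta y=f(t)$. It depends continuously on $t$. By Lemma 2(c), we can choose $t$ aligned with $(y(t),W)$. Put $\eta=y-Iy$. Since $0$ is a node, $y(0)=a(Iy,G_h)$. Hence

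$$\begin{aligned}-\|f\|^2&=(f,G-G_h)=-a(\eta,G_h)\\&=a(\eta,W-IW)-\big[(\psi,\eta)+a(\eta,S_h)\big]-a(\eta,\xi).\end{aligned}$$

We estimate the three terms in turn. Lemma 2(b) on each $K$, together with Lemmas 4, 5 and 6, gives

$$a(\eta,W-IW)\ge\varepsilon^2\big(c_0\Lambda-C-o(1)\big)|y|_w.$$

By (5.7) and (5.9), the bracket is at most $C\varepsilon^2|y|_w$ in modulus. Finally, $\|D^2y\|=\|f\|$ by (5.8), so Lemma 7 gives

$$|a(\eta,\xi)|\le C_\Lambda\varepsilon\sum_K\|D^2y\|_K\big(o(1)\varepsilon w_K+z_K\big)\le o(1)\varepsilon^2|y|_w+C_\Lambda\varepsilon\|f\|^2.$$

Altogether,

$$(1-C_\Lambda\varepsilon)\|f\|^2+\varepsilon^2\big(c_0\Lambda-C-o(1)\big)|y|_w\le0.$$

First fix $\Lambda>C/c_0$. Then fix $N$ so large that both coefficients are positive. Neither choice depends on $n$. We conclude that $f=0$, which is the moment condition.

Now all $z_K$ vanish. Lemmas 3, 4 and 7 give $\|G-G_h\|_{L^1(K)}\le C_\Lambda w_K$, and therefore $\|G-G_h\|_{L^1(n\Omega)}\le C_\Lambda\log n$.

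It remains to scale back by $1/n$. Both Green's functions are invariant under dilation, and the $L^1$ norm acquires the factor $n^{-2}$. Since $N$ and $\Lambda$ are fixed, the meshes $\mathcal T_h=n^{-1}\mathcal T(t)$ for large $n\equiv1\pmod 3$ are quasi-uniform, with $c/n\le h\le C/n$. They refine $\mathcal M_h=n^{-1}\mathcal M$. $\square$

### 5.5. Proof of Theorem 5

Let $x_1,\dots,x_r$ be the distinct points with an active constraint. After a dilation, we can choose $\mathcal M^0$ to contain disjoint triangles $x_i+K_0$ on which $\bar y$ is of class $C^4$. We use the meshes of Section 5.1 with $n=1$ and $B=\bigcup_i(x_i+\rho K_0)$.

Put $\kappa=\partial_yd(\cdot,\bar y,\bar u)\ge0$ and $a_\kappa(y,v)=a(y,v)+(\kappa y,v)$. For $\theta\in\mathbb R^r$, let $\varphi$ solve $-\Delta\varphi+\kappa\varphi=\sum_i\theta_i\delta_{x_i}$ with zero boundary values. The symbols $S,S_h,\psi$ now denote the sums of the translates to $x_i$ of the functions in Section 5.2, with coefficients $\theta_i$. Then $W=\varphi-S\in H^2\cap H_0^1$ depends linearly on $\theta$ and solves $-\Delta W+\kappa W=\psi-\kappa S$.

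(i) *Coercivity.* Let $\theta_i\neq0$, and choose $j$ with $D^2\bar y(x_i)[j]\ne0$. On a sector at $x_i$, the function $\theta_iD^2\Phi(x-x_i)[j]$ has the same sign as this number and is not square integrable. Since $\varphi-\theta_i\Phi(\cdot-x_i)$ is of class $H^2$ near $x_i$, the product $D^2\bar y[j]\,D^2\varphi[j]$ is positive on a set of positive measure.

Hence $\Psi(\bar y,W)>0$ for small $\rho$. This quantity is continuous and positively homogeneous in $\theta$, and it increases as $\rho$ decreases. By compactness of the unit sphere, we can fix $\rho$ such that $\Psi(\bar y,W)\ge c|\theta|$ for all $\theta$.

(ii) *Error representation.* Write $E=\bar y-y_{h,\bar u}=\eta+\zeta$, with $\eta=\bar y-I\bar y$ and $\zeta\in Y_h$. By (3.1), $\|E\|+\varepsilon\|E\|_{L^\infty}\le C_\Lambda\varepsilon^2$. The Galerkin equations and Taylor expansion of $d$ give, for $v\in Y_h$,

$$|a(E,v)|\le C_\Lambda\varepsilon^2\|v\|,\qquad|a_\kappa(E,v)|\le C_\Lambda\varepsilon^4\|v\|_{L^\infty}.\tag{5.10}$$

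The first inequality with $v=\zeta$ and Lemma 2(a) show that $\|\zeta\|_{H^1}=o(1)\varepsilon$. Let $\simeq$ denote equality up to an error of at most $(C+o(1))\varepsilon^2|\theta|$. Then

$$\begin{aligned}\sum_i\theta_iE(x_i)=\sum_i\theta_i\zeta(x_i)&\simeq a(S_h,E)+(\psi,E)&&\text{by (5.6), (5.7)}\\&=a_\kappa(S_h+W,E)+(\kappa(S-S_h),E)\\&\simeq a_\kappa(W-IW,E)&&\text{by (5.5), (5.10)}\\&\simeq a(W-IW,\eta).\end{aligned}$$

(iii) *Choice of the mesh.* Put $\theta_i(t)=-E(x_i)$, which is continuous in $t$. By Lemma 2(c), some $t$ is aligned with $(\bar y,W)$, where $W$ belongs to $\theta(t)$. Lemma 2(b), (i) and (ii) give

$$-|\theta|^2\ge\varepsilon^2\big(c\Lambda-C-o(1)\big)|\theta|.$$

Fix $\Lambda>C/c$. Then $\theta=0$ for every large admissible $N$. These meshes are quasi-uniform, and $y_{h,\bar u}(x_i)=\bar y(x_i)$ for $i=1,\dots,r$.

(iv) *The control.* By (iii), the discrete versions of the $m$ active constraints vanish at $\bar u$. They also vanish at $\bar u_h$ for small $h$, because $\bar\nu_h\to\bar\nu$ and the active inequalities have positive multipliers. On a small fixed ball around $\bar u$, their Jacobian is uniformly close to an invertible matrix, by (A.2) and Theorem 1. They therefore have at most one common zero in this ball. Since $\bar u_h\to\bar u$, we conclude that $\bar u_h=\bar u$. $\square$
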